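# Adaptive Algorithms with Data and Error Nonlinearities Can Have Undecidable Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The eigenvalue test for local exponential stability of LMS with nonlinear data and error functions requires the error function to have positive slope at zero. We show that no computable test can cover the case of zero slope. Let the data function be the signum, let the error function be the cube, and suppose that there are no disturbances. We construct a tapped delay line of fixed (very large) length and two periodic integer sequences $x^0,x^1$ such that the inputs $x^0+\varepsilon x^1$, $0\le\varepsilon\le1$, all have the same positive definite excitation matrix, and yet no algorithm can decide from a rational $\varepsilon$ whether the adaptive system is locally stable. The result holds for every step size, and it extends to higher odd powers of the error and to symmetric saturating quantizers. A three tap example shows that the excitation condition is neither necessary nor sufficient when the signum and the cube are used together.**

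## I. Introduction

Variants of the least mean square (LMS) algorithm often pass the data through a nonlinearity $F$, or the error through a nonlinearity $g$. The signed regressor algorithm [2] is of the first kind, and the least mean fourth algorithm [3] is of the second. Their combination is analyzed statistically in [4]. Worst case divergence of algorithms whose updates are not parallel to the regressor is surveyed in [5].

Sethares [1] treats both nonlinearities at once. For periodic inputs, small step sizes and $g'(0)>0$, he shows that local stability is governed by the eigenvalues of the excitation matrix $\sum F(X_k)X_k^T$. He concludes that error nonlinearities are benign, and states a corollary which carries the same condition over to $g'(0)=0$.

This paper determines how far such a test can be extended. The corollary fails for a nonlinear data function, already with three taps. More importantly, it cannot be repaired by a better necessary and sufficient condition. For the signed regressor with cubed error, and without disturbances, local stability is undecidable along a single line segment of periodic inputs, all of which pass the eigenvalue test.

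The geometry is as follows. When $F$ is the identity, the averaged update is a gradient field. When $g$ is linear, it is a linear field. When neither holds, a large square wave can be used to fix the signs of the data, and hence the directions of the updates. A smaller signal added to the square wave then sets their lengths independently. This gives enough freedom to make the parameter error carry out a computation.

The closest results concern Arnold's question [6] of whether the stability of a polynomial differential equation is decidable. Ahmadi [7] proved NP-hardness for homogeneous cubic fields. For homogeneous fields of some fixed degree and dimension, Korda [8] proved that Lyapunov stability is undecidable, and Shevchenko, Liu, and Liu [9] proved that asymptotic stability is undecidable.

These theorems do not settle the present question, and we do not use them. A delay line produces only very special fields, since every tap sees the same scalar input. Moreover, a marginally stable or unstable averaged equation does not determine the behavior of the recursion. We therefore construct fields which respect the shift structure, and whose instability is strong enough to survive the averaging error.

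Section II states the problem, and Section III supplies the averaging tools. Section IV constructs the fields. Section V realizes them on a delay line and states the theorem. Section VI gives small examples, and Section VII concludes.

## II. Problem Formulation

Let $x_k$ be a scalar input of period $t$, and let $X_k=(x_k,\dots,x_{k-N+1})^T$ be its *window* at time $k$. Taps are numbered from zero. With the signum as data function and no disturbances, the parameter error obeys

$$W_{k+1}=W_k-\mu\,\mathrm{sgn}(X_k)\,g(X_k^TW_k),\qquad \mu>0. \tag{2.1}$$

The excitation matrix is

$$M=\sum_{k=1}^{t}\mathrm{sgn}(X_k)X_k^T. \tag{2.2}$$

When $g'(0)>0$ and $\mu$ is small, the theorem of [1] gives local exponential stability if every eigenvalue of $M$ has positive real part. It gives instability if some eigenvalue has negative real part.

We assume instead that

$$g(e)=\kappa e^\rho+O(|e|^{\rho+1})\quad\text{as }e\to0,\qquad \kappa>0,\quad \rho\ge3\text{ odd}. \tag{2.3}$$

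Stability refers to $W=0$ and is meant in the sense of Lyapunov. Thus *unstable* means that solutions starting arbitrarily near zero leave some fixed ball. The averaged field is

$$V(W)=-\sum_{k=1}^{t}\mathrm{sgn}(X_k)(X_k^TW)^\rho. \tag{2.4}$$

*Example 1 (Signed Regressor Least Mean Fourth [4]):* Here $g(e)=e^3$.

*Example 2 (Smooth Dead Zone):* The function $g(e)=e-\tanh e$ suppresses small errors. It satisfies (2.3) with $\rho=3$.

*Example 3 (Saturating Quantizer):* The signum may be replaced by a function $f$ which equals a positive multiple of the signum outside a bounded interval. This includes every symmetric quantizer with finitely many levels, however fine.

These examples are revisited in Section VI.

## III. Background

### A. Direction Flows and Recurrence

For a homogeneous polynomial field $u$ and a unit vector $\theta$, put

$$\gamma_u(\theta)=\theta^Tu(\theta),\qquad G_u(\theta)=u(\theta)-\gamma_u(\theta)\theta. \tag{3.1}$$

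We call $\gamma_u$ the *growth rate*, and $\theta'=G_u(\theta)$ the *direction flow*.

A solution of a differential equation is *recurrent* if it exists for all positive time and returns arbitrarily close to its starting point at arbitrarily late times. Its starting point is then also called recurrent. A continuous function of the state which is monotone along a recurrent solution is constant along it. Multiplying the field by a positive continuous function does not affect recurrence.

### B. Averaging Without Linearization

The linearization of (2.1) is the identity, so another route to stability is needed. Part i) below uses a standard argument with invariant measures; compare [10].

*Lemma 1:* Let $U$ be a subspace with $V(U)\subset U$, and let $u$ be the restriction of $V$ to $U$. Write $\xi$ for the orthogonal projection of $W$ onto $U^\perp$. Suppose that for some $c>0$ and all $W$,

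$$\xi^TV(W)\le-c\|\xi\|^2\|W\|^{\rho-1}. \tag{3.2}$$

Then the following hold for every $\mu>0$ and every $g$ satisfying (2.3).

i) If $\gamma_u<0$ at every recurrent point of the direction flow of $u$, then (2.1) is locally asymptotically stable.

ii) Let $\Lambda\ge0$ be a Lipschitz constant of $G_u$ on the unit sphere of $U$. If the direction flow of $u$ has a solution $\theta^*$ with $\inf_{\tau\ge0}\gamma_u(\theta^*(\tau))>\Lambda$, then (2.1) is unstable.

*Proof:* Near zero, one period of (2.1) maps $W$ to $W+\mu\kappa V(W)+O(\|W\|^{\rho+1})$. The iterates within the period have norm at most $2\|W\|$.

Join $W_0,W_t,W_{2t},\dots$ by line segments, each traversed in time $\mu\kappa$. While this curve is small, its velocity is $V(W)+O(\|W\|^{\rho+1})$. Put $r=\|W\|$ and $\theta=W/r$, and use a new time $\tau$ which advances at rate $r^{\rho-1}$. Almost everywhere,

$$(\log r)'=\gamma_V(\theta)+O(r),\qquad \theta'=G_V(\theta)+O(r). \tag{3.3}$$

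In particular, $r$ cannot approach zero in bounded $\tau$. Hence $\tau\to\infty$ on any nonzero solution which remains small.

i) We claim that $\gamma_V$ has negative mean under every ergodic invariant probability measure of the direction flow of $V$. Almost every point is recurrent, by Poincaré's theorem, and this proves the claim for measures carried by $U$.

Any other ergodic measure gives $U$ measure zero. Off $U$, the quantity $a=\|\xi\|/\|W\|$ satisfies $(\log a)'\le-c-\gamma_V$ along the direction flow. Integrating up to the return times of a typical point, and applying Birkhoff's theorem, shows that the mean is at most $-c$.

It follows that there is a $T$ with $\int_0^T\gamma_V\,d\tau\le-2$ along every solution of the direction flow. Otherwise, the occupation measures of longer and longer exceptional segments would have an invariant weak limit with nonnegative mean. Some ergodic component of that limit would contradict the claim.

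By (3.3) and Gronwall's inequality, a sufficiently small $r$ now grows by at most a fixed factor during a $\tau$-interval of length $T$, and $\log r$ ends the interval lower by at least $1$. Iterating proves i).

ii) Choose $\delta>0$ with $\inf\gamma_u(\theta^*)>\Lambda+2\delta$, and start at $W_0=r_0\theta^*(0)$. Let $a=\|\xi\|/r$, let $\psi$ be the unit vector along $W-\xi$, and let $b=\|\psi-\theta^*\|$. Since $V(W)=u(W-\xi)+O(ar^\rho)$, we have $\psi'=G_u(\psi)+O(a+r)$.

Hence there are constants $r_1,C>0$, independent of $r_0$, such that

$$(\log r)'\ge\Lambda+\delta,\qquad a'\le Cr,\qquad b'\le\Lambda b+C(a+r)$$

as long as $a,b,r\le r_1$. The middle inequality uses (3.2) and the fact that $r$ increases.

The first inequality gives $r(s)\le r(\tau)e^{-(\Lambda+\delta)(\tau-s)}$ for $s\le\tau$. Since $a(0)=b(0)=0$, integrating the other two gives $a,b\le C_1r$, with $C_1\ge1$ independent of $r_0$. Thus $r$ reaches $r_1/(2C_1)$ before any of the restrictions can fail, however small $r_0$ is. ∎

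### C. Immortality

A Turing machine is *immortal* if it runs forever from some configuration, with an arbitrary state and arbitrary contents of its two-way infinite tape. Otherwise it is *mortal*. Hooper [11] proved that no algorithm decides whether a given Turing machine is mortal. We follow [12] in using this theorem to study stability.

## IV. A Family of Fields with Undecidable Behavior

Several ingredients of this section are familiar: counter programs, the horseshoe, Cantor set coding of a tape [13], clocked polynomial simulation [14], and degree reduction by adjoining monomials [15]. Here they must be combined so that the computation is exact, stays in a bounded set, and depends on the machine through only one number.

### A. A Fixed Program

Consider three stacks, which hold infinite words over a finite alphabet, and three counters with values in $\{0,\dots,a\}$. A *rule* has two parts.

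1. It pops at most one prescribed letter from each stack, and it may test some counters for equality with $0$ or with $a$.
2. It pushes at most one prescribed letter onto each stack, and changes each counter by $-1$, $0$, or $1$.

A *run* is a sequence of rules, applied from arbitrary initial contents, in which every pop finds its letter, every test succeeds, and the counters stay in range.

*Lemma 2:* There is a fixed finite set of rules with the following property. From any Turing machine one can compute an integer $a$ such that an infinite run exists if and only if the machine is immortal.

*Proof:* Encode the states and symbols of the machine by distinct binary blocks of equal length. Keep the state on top of stack 1, above the tape to the left of the head. Keep the scanned symbol and the rest of the tape on stack 2.

A move to the right pops the state and the scanned symbol, and pushes the written symbol and the new state onto stack 1. A move to the left also pops the left neighbor. It pushes the written symbol and that neighbor onto stack 2, and the new state onto stack 1.

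Allowing for every possible neighbor, we obtain a finite set of words in the eight operations "push or pop, 0 or 1, on stack 1 or 2." The machine is immortal exactly when some infinite concatenation of these words can be executed. (Stack contents which are never popped may be replaced by blanks.)

Number the operations $1,\dots,8$, and read each word as a base nine integer $j$. Let $a$ be the sum of the numbers $2^j$. Consider the following nondeterministic program.

1. Count $C_1$ down to zero.
2. One or more times, choose an operation $l$, perform it, and set $C_1:=9C_1+l$.
3. Count $C_2$ up to $a$. While $C_1>0$, decrement $C_1$ and set $C_2:=\lfloor C_2/2\rfloor$.
4. If $C_2$ is odd, return to step 1. Otherwise stop.

The arithmetic is done by the usual counting loops, with $C_3$ as a scratch counter which is emptied before use. The current program location is kept on top of stack 3. The program is then a finite set of rules, independent of the machine.

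From any starting configuration, each counting loop ends or blocks. So does step 2, since $C_1$ increases and is bounded. An infinite run therefore passes through step 1 infinitely often. Each complete pass executes a word whose number is the position of a 1 in the binary expansion of $a$, which is one of the machine's words. Conversely, each such word is accepted without any counter exceeding $a$. ∎

### B. A Polynomial Flow

The stacks will be stored in solutions of a complex linear differential equation. Continuing a solution around a loop has an effect which depends only on the homotopy class of the loop. Approximate steering therefore produces exact stack operations.

*Lemma 3:* There are a rational polynomial field $p$, a bound $B$, and sets $Z_\lambda$ with the following properties. Each $Z_\lambda$ is defined by the same rational quadratic equations, except that $\lambda$ is subtracted from some of their left sides. Whenever

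$$|\log\lambda+2\pi a|\le\tfrac12, \tag{4.1}$$

the following hold for the rules of Lemma 2.

i) If there is no infinite run, then no recurrent solution of $p$ lies in $Z_\lambda$.

ii) If there is an infinite run, then some solution of $p$ stays in $Z_\lambda$, with norm at most $B$, for all positive time.

*Proof:* There are five steps.

*Step 1: Registers.* A stack register is a complex number $y$ which follows

$$\frac{dy}{dz}=1+\frac{2\mathrm{i}zy}{z^2-1} \tag{4.2}$$

as $z$ moves in $\mathbb C\setminus\{\pm1\}$. A loop based at $z=0$ acts on $y$ by an affine map. Let $T_\pm$ be the maps of the counterclockwise circles $|z\mp1|=1$. The homogeneous equation has the solution $(1-z^2)^{\mathrm i}$, so both maps have slope $e^{-2\pi}$.

The solution

$$y_\pm(z)=(1-z^2)^{\mathrm i}\int_{\pm1}^z(1-\zeta^2)^{-\mathrm i}\,d\zeta$$

is analytic at $\pm1$, by termwise integration. Thus $y_\pm(0)$ is the fixed point of $T_\pm$. These two points differ by the beta integral $\Gamma(\frac12)\Gamma(1-\mathrm i)/\Gamma(\frac32-\mathrm i)\ne0$. The maps $T_-^lT_+T_-^{-l}$, $l=1,2,\dots$, therefore have distinct fixed points.

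Assign one of these maps to each letter $l$, and let $R_0$ bound the moduli of their fixed points. Replace each map by a power $T_l$ so high that the images of the disk $D=\{|y|\le4R_0+5\}$ are disjoint subsets of $D$. Represent the stack $l_1l_2\cdots$ by $\lim_kT_{l_1}\cdots T_{l_k}(0)$, which has modulus at most $R_0$. Pushing $l$ is then $T_l$, and popping $l$ is $T_l^{-1}$.

A counter register is a pair $(v,\tilde v)$ which follows

$$\frac{dv}{dz}=\frac{\mathrm iv}{z-1},\qquad\frac{d\tilde v}{dz}=-\frac{\mathrm i\tilde v}{z-1}. \tag{4.3}$$

The product $v\tilde v$ is constant, and a counterclockwise turn about $1$ multiplies $v$ by $e^{-2\pi}$. Represent the value $C$ by $v=e^{-2\pi C}$, $\tilde v=\lambda/v$.

Number the rules $r=1,\dots,J$. For each of the six registers, rule $r$ prescribes an *ideal path* $z^r(\phi)$, $0\le\phi\le\pi$, on the two circles. We let it pass through $0$ at $\phi=0,\pi/2,\pi$. It performs the pops before $\pi/2$, and the pushes and counter changes afterwards.

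*Step 2: Choosing the rules.* With $\phi$ as time, consider

$$c_1'=-\chi_2(\phi)c_2,\qquad c_2'=\chi_2(\phi)c_1-\chi_1(\phi)\Phi(c_1). \tag{4.4}$$

Here $\Phi$ is a rational polynomial with $\Phi(r-\frac18)=-1$ and $\Phi(r+\frac18)=2J+3$ for every $r$.

First let $\chi_1,\chi_2$ be continuous $2\pi$-periodic pulses, supported in $[\pi,3\pi/2]$ and $[3\pi/2,2\pi]$, with integrals $1$ and $\pi/2$. The period map is then $(c_1,c_2)\mapsto(\Phi(c_1)-c_2,c_1)$. Put $I_r=[r-\frac18,r+\frac18]\times[0,J+1]$. Now replace the pulses by rational trigonometric polynomials so close to them that solutions starting in any $I_r$ change by less than $\frac18$ throughout one period.

Take an arc which crosses $I_r$ between its vertical sides. Its image lies in the strip $0\le c_2\le J+1$ and joins $c_1<0$ to $c_1>J+1$. The image therefore contains an arc crossing every $I_{r'}$.

By compactness, each sequence $r_0,r_1,\dots$ is followed by a solution which lies in $I_{r_k}$ at $\phi=2\pi k$. During the first half of that period, $|c_1-r_k|\le\frac14$. At all times, $\|(c_1,c_2)\|\le B_0$ for a fixed $B_0$.

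*Step 3: Coupling.* Regard $\phi$ as an angle. Let $E$ be the compact set of pairs $(\phi,c_1)$ for which either

- $0\le\phi\le\pi$ and $|c_1-r|\le\frac13$ for some $r$, or
- $\pi\le\phi\le2\pi$ and $|c_1|\le B_0+1$.

The ideal position of a register is $z^r(\phi)$ on the first part and $0$ on the second. This function is continuous on $E$. Approximate it within $\frac1{10}$ by a polynomial $z$ in $\cos\phi,\sin\phi,c_1$ with rational real and imaginary parts. Let the register follow (4.2) or (4.3) along this $z$.

With $\cos\phi$ and $\sin\phi$ as two further state variables, this is an autonomous system. Multiplying its field by the product of the six factors $|z^2-1|^2$ gives a rational polynomial field $p_0$. Over $E$, the multiplier is bounded above and away from zero. Define $Z_\lambda$ by $\cos^2\phi+\sin^2\phi=1$ and by $v\tilde v=\lambda$ for each counter.

While $(\phi,c_1)$ remains in $E$, one rule is selected in each period. Define the *corrected value* of a register by continuing it along the segment from the actual $z$ to the ideal $z$. These segments avoid $\pm1$. By homotopy invariance, the corrected values evolve exactly as they would along the ideal paths.

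At $\phi=\pi/2$, the segment lies in $|z|\le\frac1{10}$. By (4.2), each of the actual and corrected values of $|y|$ is then at most one plus twice the other. By (4.3), the correction changes $\log|v|$ and $\log|\tilde v|$ by at most $\frac19$.

*Step 4: Checking the run.* Let $\mathcal B$ be the closed set of states in which at least one of the following occurs.

- $|c_1|\ge B_0+1$.
- $0\le\phi\le\pi$, and $c_1$ is at distance at least $\frac13$ from $\{1,\dots,J\}$.
- $\phi=\pi/2$, and some register has $|y|\ge2R_0+2$, $|v|\ge7$, or $|\tilde v|\ge7$.
- $\phi=\pi/2$, $|c_1-r|\le\frac13$, and rule $r$ either tests for $0$ a counter with $|v|\le\frac17$ or tests for $a$ a counter with $|\tilde v|\le\frac17$.

Suppose that a solution in $Z_\lambda$ avoids $\mathcal B$ for all positive time. We claim that the rules selected in its infinitely many complete periods form a run.

At $\phi=\pi/2$, every corrected $y$ lies in $D$. Match each pop with the latest unmatched push on the same stack, if there is one. Suppose that a pop of $l'$ is matched with a push of $l$. By induction, the intervening operations cancel. The values before the push and after the pop lie in $D$, so $T_lD$ meets $T_{l'}D$. Hence $l=l'$. The unmatched pops simply prescribe the initial contents of the stack.

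For a counter, round the corrected value of $-(\log|v|)/2\pi$ to the nearest integer, with ties rounded up. This integer changes as the rules prescribe. Since $v\tilde v=\lambda$ and $\log7+\frac19+\frac12<\pi$, condition (4.1) shows that it lies in $\{0,\dots,a\}$ and passes every test. This proves the claim.

Conversely, given an infinite run, use Step 2 to select its rules, and initialize the corrected values as in Step 1. The resulting solution lies in $Z_\lambda$. Each of its periods has the following properties for some rule $r$.

- Throughout, $\|(c_1,c_2)\|\le B_0$.
- On $[0,\pi]$, $|c_1-r|\le\frac14$. At $2\pi$, $c_1$ is within $\frac14$ of $\{1,\dots,J\}$.
- At $\pi/2$, every $|y|\le2R_0+1$ and every $|v|,|\tilde v|\le2$. Those $|v|,|\tilde v|$ tested by rule $r$ are at least $\frac12$.

Let $\mathcal G$ be the union of all one-period trajectory pieces with these properties. The conditions are closed and the pieces are uniformly bounded, so $\mathcal G$ is compact. It is disjoint from $\mathcal B$. Neither set depends on $a$ or $\lambda$.

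*Step 5: Making failure permanent.* Let $\mathcal G$ lie in the ball of integer radius $b$. By the Weierstrass theorem, there is a rational polynomial $h_1$ with $|h_1|\le\frac14$ on $\mathcal G$, and with $h_1\ge\frac74$ on the part of $\mathcal B$ inside the ball of radius $3b$. Then $h_1^2+(\|\cdot\|/2b)^4$ is at most $\frac18$ on $\mathcal G$ and at least $3$ on $\mathcal B$.

A high power $h$ of this polynomial satisfies $h\ge3$ on $\mathcal B$ and $h^2+\dot h^2\le1$ on $\mathcal G$, where $\dot h$ is the derivative along $p_0$. Obtain $p$ by adjoining to $p_0$ the equation

$$\dot\eta=\eta^2-1+h^2+\dot h^2. \tag{4.5}$$

Along a solution in $\mathcal G$, the choice $\eta(0)=0$ keeps $\eta$ in $[-1,0]$. This proves ii).

On a recurrent solution, $\eta\le1$, since otherwise $\eta$ escapes in finite time. Also $\eta\ge-1$, since $\dot\eta>0$ whenever $\eta<-1$. By (4.5), the integral of $h^2+\dot h^2$ over any unit time interval is at most $3$. On that interval,

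$$\max h^2\le\int h^2+\int2|h\dot h|\le6.$$

The solution therefore avoids $\mathcal B$. If it lies in $Z_\lambda$, Step 4 yields an infinite run. This proves i). ∎

### C. Reducing the Degree

*Lemma 4:* There is a system in $\alpha,\beta\in\mathbb R^d$ of the form

$$\dot\alpha=A_1(\alpha,\beta,\lambda)+Q_1(\beta),\qquad\dot\beta=A_2(\alpha,\beta,\lambda)+Q_2(\alpha), \tag{4.6}$$

with rational affine maps $A_1,A_2$ and rational homogeneous quadratic maps $Q_1,Q_2$, for which the following holds under (4.1). If there is no infinite run, then (4.6) has no recurrent solution. If there is an infinite run, then (4.6) has a solution bounded for all positive time by a constant $B_1$ independent of $a$ and $\lambda$.

*Proof:* Let $m$ list the nonconstant monomials of degree at most $\deg p$ in the state of $p$. Their derivatives have degree less than $2\deg p$, so $\dot m=Q(m)$ for a rational map $Q$ of degree at most two.

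Let $H_\lambda(m)=0$ consist of the equations of $Z_\lambda$, together with equations expressing each monomial of degree at least two as a product of two lower ones. Now treat $m$ as a free variable, and consider

$$\dot m=Q(\tilde m),\qquad\dot{\tilde m}=Q(m),\qquad\dot q=\big(m-\tilde m,\;H_\lambda(\tilde m)\big),\qquad\dot\zeta=\|q\|^2.$$

This has the form (4.6) with $\alpha=(m,q)$ and $\beta=(\tilde m,\zeta)$, after $\beta$ is padded with constant variables.

On a recurrent solution, $\zeta$ is constant. Thus $q\equiv0$, $m=\tilde m$, and $H_\lambda(m)=0$. The monomials of degree one then form a recurrent solution of $p$ in $Z_\lambda$. Conversely, the solution of Lemma 3 ii) lifts to a bounded solution with $q=0$ and $\zeta=0$. ∎

### D. Shift Invariance

Let $w=(w_0,\dots,w_{n-1})$, and let $\mathbf e_i$ be the unit vectors. Call a term $w_{j_1}\cdots w_{j_\rho}\mathbf e_i$ *admissible* if $\min_l j_l\le i\le\max_l j_l$. Its *translates* are obtained by adding the same integer to $i$ and to every $j_l$, keeping all indices in range. Its *family* is the sum of all its translates, including itself. A field is *shift invariant* if it is a rational combination of families of admissible terms.

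The field $\|w\|^2w$ is shift invariant. Multiplication by $\|w\|^2$ also preserves shift invariance, since it preserves admissibility and gives equal coefficients to translates.

A delay line forces us to accept a whole family when only one term is wanted. The next construction uses the two ends of the line to make the unwanted translates vanish on recurrent solutions.

*Lemma 5:* Let $n=2(d+1)^2$. For every odd $\rho\ge3$, there are shift invariant fields $u_0,u_1$ of degree $\rho$ on $\mathbb R^n$ with the following property. Let $\lambda\le1$ satisfy (4.1). Then $u=u_0+\lambda u_1$ satisfies the condition of Lemma 1 i) if there is no infinite run, and that of Lemma 1 ii) if there is one.

*Proof:* Put $\nu=n-1$. For $1\le j\le d$, place $\alpha_j$ at tap $j(d+1)$ and $\beta_j$ at tap $\nu-j$. Call the remaining taps, other than $0$ and $\nu$, *idle*. The *left half* consists of the indices below $(d+1)^2$, and the *right half* of the others.

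Let $\hat A_l$ be $A_l$ with its constant and $\lambda$ terms multiplied by $w_0$. Start from the following cubic terms, all of which are admissible.

| Component | Terms |
|---|---|
| $0$ | none |
| $\nu$ | $w_0w_\nu(w_0-w_\nu)$ |
| $\alpha$ | $w_0w_\nu\hat A_1+w_0Q_1(\beta)$ |
| $\beta$ | $w_0w_\nu\hat A_2+w_\nu Q_2(\alpha)$ |
| idle tap $j$ | $-w_0w_\nu w_j$ |

Replace each term by its family, and call the resulting field $\hat u$. A term containing $w_0w_\nu$ has no other translates. The added terms are therefore of two kinds.

- The term $w_0\beta_j\beta_k\mathbf e_{i(d+1)}$ moves to the right by some $s$ with $1\le s\le d$. The translate contains the idle tap $s$, and it acts on a tap of larger index in the left half.
- The term $w_\nu\alpha_j\alpha_k\mathbf e_{\nu-i}$ moves to the left by some $s$ with $1\le s\le d(d+1)$. The translate acts on tap $\nu-i-s$, in the right half. If $s\le d$, it contains the idle tap $j(d+1)-s$, in the left half. If $s>d$, it contains the idle tap $\nu-s$, whose index exceeds $\nu-i-s$.

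Order the idle taps by listing the left half upward and then the right half downward. Every added term contains an idle tap. If it acts on an idle tap, it contains an earlier one. No added term acts on tap $0$ or tap $\nu$.

Since component $0$ of $\hat u$ vanishes, the set $\theta_0\ne0$ is invariant under the direction flow. On this set, $w=\theta/\theta_0$ obeys $w'=\theta_0^2\hat u(w)$. After a change of time, $\dot w=\hat u(w)$ with $w_0=1$.

Consider a recurrent point with $\theta_0\theta_\nu\ne0$. The equation $\dot w_\nu=w_\nu(1-w_\nu)$ forces $w_\nu\equiv1$. The first idle tap then obeys $\dot w_j=-w_j$, so it vanishes identically. By induction, all the idle taps vanish. Thus $(\alpha,\beta)$ is a recurrent solution of (4.6). If there is no infinite run, every recurrent point must therefore have $\theta_0\theta_\nu=0$.

If there is an infinite run, take the bounded solution of Lemma 4, with $w_0=w_\nu=1$ and all idle taps zero. It gives a solution $\theta^*$ of the direction flow with $\theta_0^*\theta_\nu^*\ge1/(2+B_1^2)$.

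Choose integers $L>\max|\gamma_{\hat u}|$ and $\Lambda\ge\mathrm{Lip}(G_{\hat u})$, valid for all $0\le\lambda\le1$. Choose an integer $R>(2+B_1^2)(2L+\Lambda)$, and set

$$u(w)=\|w\|^{\rho-3}\Big[\hat u(w)+\big(Rw_0w_\nu-L\|w\|^2\big)w\Big].$$

This has the form $u_0+\lambda u_1$ with $u_0,u_1$ shift invariant. On the sphere,

$$G_u=G_{\hat u},\qquad \gamma_u=\gamma_{\hat u}+R\theta_0\theta_\nu-L.$$

Hence $\gamma_u<0$ where $\theta_0\theta_\nu=0$, while $\inf\gamma_u(\theta^*)>\Lambda$. ∎

## V. Realization by a Periodic Input

Let $N=4n$, and let $U\subset\mathbb R^N$ consist of the vectors $W=(w,w,w,w)$. We identify $U$ with $\mathbb R^n$. The conditions in parts i) and ii) of Lemma 1 are unchanged by this rescaling, and by multiplying $u$ by a positive constant.

*Lemma 6:* Let $u_0,u_1$ be shift invariant fields of odd degree $\rho\ge3$ on $\mathbb R^n$. There are integer sequences $x^0,x^1$ with a common period such that the inputs $x^0+\varepsilon x^1$, $0\le\varepsilon\le1$, have the following properties.

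i) No sample is zero. The signs of the samples and the matrix $M$ do not depend on $\varepsilon$, and $M$ is symmetric and positive definite.

ii) $V(U)\subset U$, and $V$ restricts on $U$ to a positive multiple of $u_0+\varepsilon^\rho u_1$.

iii) Inequality (3.2) holds.

*Proof:* We construct rational sequences. Multiplying both by a common denominator preserves all three properties.

*Step 1: The square wave.* Let $\sigma_k$ have period $N$, with $\sigma_k=1$ for $0\le k\le2n$ and $\sigma_k=-1$ for $2n<k<4n$. Then

$$\sum_{l=0}^3\sigma_{k+ln}=\begin{cases}2,&n\mid k,\\0,&\text{otherwise.}\end{cases} \tag{5.1}$$

Let $F_k$ be the window of $\sigma$. The discrete Fourier transform of $\sigma$ equals $2$ at frequency zero, and equals $2(\omega^{2n+1}-1)/(\omega-1)$ at each $N$th root of unity $\omega\ne1$. It never vanishes, since $\gcd(2n+1,4n)=1$. Hence the $F_k$ span $\mathbb R^N$.

Define $s_k=\sigma_k-\frac12$ if $n\mid k$, and $s_k=\sigma_k$ otherwise. Then $\mathrm{sgn}(s_k)=\sigma_k$. By (5.1), the window of $s$ is $S_k=\Pi F_k$, where $\Pi$ is the orthogonal projection onto $U^\perp$. In particular, the $S_k$ span $U^\perp$.

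The input will be $x=Ks+y$, where $y=y^0+\varepsilon y^1$ has a period $t$ divisible by $N$. Write $Y_k$ for the window of $y$. For large $K$, we have $\mathrm{sgn}(X_k)=F_k$. On $U$, the field $V$ then agrees with

$$P(W)=-\sum_{k=1}^tF_k(Y_k^TW)^\rho. \tag{5.2}$$

We assemble one period of $y$ from finite pieces, separated (cyclically) by at least $N$ zeros. Their contributions to (5.2) add.

*Step 2: Writing the field.* Take integers $b_j$, $|j|<n$, and let $b_j=0$ otherwise. Consider the piece with generating function

$$\Big(\sum_jb_jz^j\Big)\,\frac{1+z^{5n}+z^{10n}+z^{15n}}{1+z^n+z^{2n}+z^{3n}}, \tag{5.3}$$

delayed by any multiple of $N$. The quotient is an integer polynomial.

For $W\in U$, the filter $W$ has generating function $(\sum_jw_jz^j)(1+z^n+z^{2n}+z^{3n})$. Its response to the piece therefore consists of four copies of the sequence $\sum_jw_jb_{k-j}$, spaced $5n$ apart. The copies do not overlap. Since $5n\equiv n\pmod N$, equation (5.1) shows that the piece contributes

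$$-2\sum_{k\equiv i\ (\mathrm{mod}\ n)}\Big(\sum_{j=0}^{n-1}w_jb_{k-j}\Big)^\rho \tag{5.4}$$

to component $i$ of $P(W)$. This is $n$-periodic in $i$, so it defines a field $P_b$ on $U$.

Take an admissible term $w_{j_1}\cdots w_{j_\rho}\mathbf e_i$, and regard $P_b$ as a polynomial in $b$. The coefficient of $b_{i-j_1}\cdots b_{i-j_\rho}$ is a nonzero integer times

$$\sum_kw_{j_1+k-i}\cdots w_{j_\rho+k-i}\,\mathbf e_{k\bmod n}.$$

The sum is over those $k$ for which all subscripts of $w$ are in range. Admissibility forces $0\le k<n$, so this sum is exactly the family of the term.

Every coefficient of a polynomial is a rational combination of its values at integer points. Also $P_{-b}=-P_b$, and pieces may be repeated. Hence, for some positive integer $m$, both $mu_0$ and $mu_1$ are finite sums of fields $P_b$. Put the pieces for $mu_0$ into $y^0$, and those for $mu_1$ into $y^1$. This gives ii).

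*Step 3: The excitation matrix.* An isolated pulse of height $h$ contributes to $P$ the number $h^\rho$ times a field which depends only on its position modulo $N$. Consider $2^\rho$ pulses of height $h$ and one of height $-2h$, all in the same residue class. Together they contribute nothing to $P$, but they add $(2^\rho-2)h$ to the sum of the samples in that class.

Add such groups of pulses so that, in each residue class $k$ modulo $N$, the samples in one period of $y^0$ sum to $\sigma_k$ and those of $y^1$ sum to zero. Also add to $y^0$ one pulse of height $1$ and one of height $-1$ in every class. These last pulses change neither $P$ nor the sums. Then

$$M=\Big(\sum_{k=1}^NF_kF_k^T\Big)\Big(I+\frac{tK}{N}\Pi\Big).$$

Both factors are symmetric, positive definite, and circulant. They commute, so i) holds for large $K$.

*Step 4: The transverse directions.* For real $A$ and $B$,

$$A\big[(A+B)^\rho-B^\rho\big]=\rho A^2\int_0^1(B+\tau A)^{\rho-1}d\tau\ge c_\rho A^2B^{\rho-1} \tag{5.5}$$

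with $c_\rho>0$, since the integral is a positive definite form in $(A,B)$. Now $\xi^TF_k=S_k^T\xi$ and $X_k^TW=KS_k^T\xi+Y_k^TW$. Therefore

$$\xi^TV(W)\le\xi^TP(W)-c_\rho K\sum_{k=1}^t(S_k^T\xi)^2(Y_k^TW)^{\rho-1}.$$

Since $P(U)\subset U$, the first term equals $\xi^T[P(W)-P(W-\xi)]$. It is at most $C\|\xi\|^2\|W\|^{\rho-1}$, with $C$ independent of $K$ and $\varepsilon$.

In each residue class of $k$ modulo $N$, the unit pulses of Step 3 alone give $\sum_k(Y_k^TW)^{\rho-1}\ge\sum_iW_i^{\rho-1}$, where $W_i$ here denotes component $i$. Since the $S_k$ span $U^\perp$, the sum in the last display is at least $c'\|\xi\|^2\|W\|^{\rho-1}$, with $c'>0$ independent of $K$ and $\varepsilon$. A sufficiently large integer $K$ gives iii). ∎

The pieces can now be assembled.

***Theorem:*** There is a filter length $N$ with the following property. For every odd $\rho\ge3$, there are integer sequences $x^0,x^1$ with a common period such that the following hold.

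i) The inputs $x^0+\varepsilon x^1$, $0\le\varepsilon\le1$, have no zero samples. They all have the same signs and the same symmetric positive definite excitation matrix.

ii) From any Turing machine one can compute a rational $\varepsilon\in(0,1]$ for which (2.1), with input $x^0+\varepsilon x^1$, is locally asymptotically stable if the machine is mortal and unstable if it is immortal. This holds for every $\mu>0$ and every $g$ satisfying (2.3).

Consequently, for any fixed such $\mu$ and $g$, neither stability nor local asymptotic stability of (2.1) can be decided from $\varepsilon$.

*Proof:* Apply Lemma 6 to the fields of Lemma 5. None of these objects depends on the machine, and $N=8(d+1)^2$ does not depend on $\rho$.

Given a machine, compute $a$ by Lemma 2. Then compute a rational $\varepsilon\in(0,1]$ for which $\lambda=\varepsilon^\rho$ satisfies (4.1). By Lemmas 5 and 6, part i) of Lemma 1 applies if the machine is mortal, and part ii) applies if it is immortal. The last assertion follows from Hooper's theorem. ∎

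*Remarks:*

a) Both nonlinearities are needed. With $g(e)=e$, all these inputs give exponential stability for small $\mu$, by [1]. If instead the signum is removed and $g$ is kept, then $\|W\|^2$ changes over one period by $-2\mu\kappa\sum(X_k^TW)^{\rho+1}+O(\|W\|^{\rho+2})$. The $X_k$ span $\mathbb R^N$ because $M$ is nonsingular, so that algorithm is locally asymptotically stable.

b) Among sign preserving error functions which are analytic at zero, the hypothesis $g'(0)>0$ cannot be weakened at all. Every other such function satisfies (2.3) for some $\rho$, and so admits no computable necessary and sufficient excitation condition with the signum data function.

c) Mortal and immortal machines both occur with arbitrarily large $a$. Stability is therefore gained and lost infinitely often as $\varepsilon\downarrow0$, although $M$ never changes.

d) The length $N$ is very large, and we have not estimated it. The theorem concerns the ideal case without disturbances, and it does not contradict statistical analyses with measurement noise such as [4].

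## VI. Examples

*Example 1 Revisited:* The square wave mechanism is already visible with $N=3$. Let $s$ repeat $(16,-8,-8)$ and let $y$ repeat $(-7,2,2,2)$. Consider the two inputs $x=s\pm y$, of period $12$.

Both have the signs of $s$. In one period, each of the three windows of $s$ meets each of the four windows of $y$ exactly once. With $\mathbf 1=(1,1,1)^T$, the three sign vectors sum to $-\mathbf 1$, and so do the four windows of $y$. Hence

$$M=192I-64\,\mathbf 1\mathbf 1^T\pm\mathbf 1\mathbf 1^T,$$

with eigenvalues $192$, $192$, and $\pm3$.

Let $U$ be the span of $\mathbf 1$. The entries of each window of $s$ sum to zero, and those of the windows of $y$ sum to $6,-3,-3,-3$. Thus

$$V(\mathbf 1)=\pm(6^3-3\cdot3^3)\mathbf 1=\pm135\,\mathbf 1.$$

To check (3.2), note that $\mathrm{sgn}(X_k)$ projects onto $U^\perp$ as $S_k/12$. Put $A_k=S_k^T\xi$ and $B_k=\pm Y_k^TW$. The three values of $A_k$ sum to zero, so $\sum A_kB_k^3=0$. By (5.5),

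$$\xi^TV(W)\le-\frac{c_3}{12}\Big(\sum_{k=1}^3A_k^2\Big)\Big(\sum_{k=1}^4B_k^2\Big).$$

The windows of $s$ span $U^\perp$ and those of $y$ span $\mathbb R^3$, which gives (3.2). Lemma 1 applies with $\Lambda=0$. Together with [1], it gives the following outcomes.

| Input | Eigenvalues of $M$ | $g(e)=e$, small $\mu$ | $g(e)=e^3$, any $\mu$ |
|---|---|---|---|
| $s+y$ | $192,\ 192,\ 3$ | exponentially stable | unstable |
| $s-y$ | $192,\ 192,\ -3$ | unstable | locally asymptotically stable |

Cubing the error reverses the outcome in both directions.

The first input also contradicts the corollary in [1, Sec. IV]. For small $\mu$, that corollary bounds the distance from $W_k$ to a fixed bounded region by a decaying multiple of $\|W_0\|$. For $g(e)=e^3$, however, the substitution $W\mapsto\sqrt\mu\,W$ removes $\mu$ from (2.1). Arbitrarily small initial errors therefore grow to a radius proportional to $\mu^{-1/2}$, which exceeds any fixed bound when $\mu$ is small. The applications of the corollary in [1] have a linear data function, and this example does not affect them.

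*Example 2 Revisited:* The last column of the table, and the theorem, hold unchanged for $g(e)=e-\tanh e$. This function is increasing and has slope less than one everywhere. The instability is therefore not caused by the rapid growth of the cube at large errors.

*Example 3 Revisited:* Multiply the inputs by an integer large enough that every sample saturates $f$. The update is then (2.1) for the original inputs, with $\mu$ and the argument of $g$ rescaled. Condition (2.3) is preserved. Both the three tap example and the undecidability result therefore hold for every such $f$.

## VII. Conclusions

An error nonlinearity with zero slope at the origin can change the stability of an algorithm that also has a data nonlinearity. For the signed regressor with cubed error and no disturbances, three taps suffice to defeat the eigenvalue test in both directions. With a larger fixed number of taps, no computable test is both necessary and sufficient, even on one line segment of persistently exciting periodic inputs. The smallest filter length for which this happens remains open, as do the corresponding questions for the exact dead zone and for data functions which do not saturate.

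## References

[1] W. A. Sethares, "Adaptive algorithms with nonlinear data and error functions," *IEEE Trans. Signal Processing*, vol. 40, no. 9, 1992.

[2] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, Jr., and R. R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," *IEEE Trans. Circuits Syst.*, vol. 35, no. 6, pp. 613–624, 1988.

[3] E. Walach and B. Widrow, "The least mean fourth (LMF) adaptive algorithm and its family," *IEEE Trans. Inform. Theory*, vol. 30, no. 2, pp. 275–283, 1984.

[4] M. M. U. Faiz, A. Zerguine, and A. Zidouri, "Analysis of the sign regressor least mean fourth adaptive algorithm," *EURASIP J. Adv. Signal Process.*, Art. 373205, 2011.

[5] M. Rupp, "Adaptive filters: Stable but divergent," *EURASIP J. Adv. Signal Process.*, Art. 104, 2015.

[6] V. I. Arnold, "Problems of present day mathematics, XVII (Dynamical systems and differential equations)," *Proc. Symp. Pure Math.*, vol. 28, p. 59, 1976.

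[7] A. A. Ahmadi, "On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields," in *Proc. Amer. Contr. Conf.*, 2012; arXiv:1112.0741.

[8] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[9] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[10] S. J. Schreiber, "On growth rates of subadditive functions for semiflows," *J. Differential Equations*, vol. 148, pp. 334–350, 1998.

[11] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, no. 2, pp. 219–234, 1966.

[12] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, no. 3, pp. 442–462, 2001.

[13] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, pp. 2354–2357, 1990.

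[14] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, no. 3, pp. 330–349, 2008.

[15] E. H. Kerner, "Universal formats for nonlinear ordinary differential systems," *J. Math. Phys.*, vol. 22, pp. 1366–1371, 1981.
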